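# Block-encoding in one pass over the rows of a matrix, with an application to Bayes' classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Many quantum algorithms for data classification start from a block-encoding of the data matrix $X$. We study how good this block-encoding can be when the $N$ rows are unit vectors given by separate black-box circuits, which are visited once and in a fixed order. The usual construction has normalization $\sqrt N$. We show that if $\|X\|^2\le\lambda\le N$, then one controlled call to each circuit and one to its inverse give normalization
$$O\Big(\sqrt{\lambda\,\log(2N/\lambda)\,\log(1/\epsilon)}\Big)$$
with error $\epsilon\sqrt\lambda$. We prove that this is optimal among one-pass circuits, including both logarithms. The lower bound holds for complex rows, $\lambda\ge2$ and $\exp(-(N/\lambda)^{1/4})\le\epsilon\le1/8$, when the dimension exceeds a fixed polynomial in $N$, $1/\epsilon$ and the number of calls. As an application, we estimate the discriminant functions of the quadratic and linear Bayes' classifiers to error $\epsilon/\sigma$ without qRAM, using $\widetilde O(\sqrt\kappa/\epsilon)$ forward and backward passes and logarithmically many qubits. Here $\sigma$ bounds the covariance matrices from below and $\kappa\sigma$ bounds the second-moment matrices from above.

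**Keywords:** quantum algorithms, block-encoding, Bayes' classifiers, triangular truncation, lower bounds

## 1. Introduction

A Bayes' classifier assigns a new point to a class by comparing discriminant functions, which involve inverses and determinants of sample covariance matrices. A quantum computer can evaluate such functions once the matrix of samples is available as a block of a unitary operator [1–4]. The block equals the matrix divided by a number $\gamma$, the normalization, and the cost of later steps is proportional to $\gamma$. The ideal normalization is the spectral norm.

The known general constructions from the rows of a matrix can be far from this ideal. For instance, the data structure of Kerenidis and Prakash [5] gives the Frobenius norm. Other norms are obtained when entrywise powers of both rows and columns can be prepared [3, 6]. In [1], Shao block-encoded a matrix from a unitary that prepares its rows, and applied this to Bayes' classifiers. For $N$ unit rows his normalization is $\sqrt N$, which is also what a linear combination of unitaries [7] gives. Remark 1 of [1] points out that, without qRAM, the required unitary can be assembled by running through the circuits $U_1,\dots,U_N$ of the individual rows.

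This suggests the question studied here. *Is the factor $\sqrt N$ the price of visiting each row only once? If not, what is the best normalization that one pass can achieve?*

Some special cases are known. In [8], Kliuchnikov wrote a unitary matrix as a product of one reflection per column, which gives normalization 1 for orthonormal rows. The detectability lemma [9] avoids a factor $N$ for a product of projectors, provided each of them commutes with all but a few others. Campbell [10] and Zhao et al [11] build evolutions and oracles from randomly drawn terms or samples, at a cost polynomial in the inverse error. Shao and Xiang [12] apply one row at a time in a quantum Kaczmarz iteration. For general rows with $\|X\|^2\le\lambda$, amplifying the standard construction [4] reaches normalization $O(\sqrt\lambda)$ after about $\sqrt{N/\lambda}$ passes. To our knowledge, no one-pass construction for general rows improves on $\sqrt N$.

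We show that one pass achieves
$$\gamma^2=O\big(\lambda\log(2N/\lambda)\log(1/\epsilon)\big)$$
with error $\epsilon\sqrt\lambda$, for arbitrary rows in arbitrary order. The circuit tests the input against each row in turn. Each test disturbs the input, and we cancel the accumulated disturbance by preparing a counter in a suitable superposition. The construction extends to rows of unequal norm and to matrix-valued rows, such as Kraus operators.

We also prove a matching lower bound for complex rows in polynomially large dimension, in the range of $\lambda$ and $\epsilon$ given in the abstract. It allows any number of ancillas and repeated calls to the current row. The reason is that, after averaging over rotations, an amplitude of a one-pass circuit is essentially a *holomorphic* function of the lower triangle of the Gram matrix. Such a function cannot be both very accurate on good inputs and bounded on all inputs.

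Several ingredients come from other subjects. The lower triangle of the Gram matrix, and the logarithmic bound on its norm [13], govern the Gauss–Seidel and Kaczmarz methods [14, 15]. Counter registers are used to multiply block-encodings in [16]. Our choice of counter state resembles the noise-shaping filters of sigma-delta quantization [17]. The lower bound uses a bosonic analogue of Zhandry's recording technique [18], and its last step is a form of Bode's sensitivity integral [19].

Section 2 gives the construction and section 3 proves the lower bound. Section 4 recalls the Bayes' classifiers, and section 5 applies the construction to them.

## 2. Block encoding in one pass

Let $x_1,\dots,x_N\in\mathbb C^d$ be unit vectors, and let $U_t$ be a unitary on $\mathbb C^d$ with $U_t|0\rangle=|x_t\rangle$. Nothing else is assumed about $U_t$. Put
$$X=\sum_{t=1}^N|t\rangle\langle x_t|,\qquad G=XX^\dagger=I+T+T^\dagger. \tag{1}$$
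Here $T$ is strictly lower triangular, with $T_{ts}=\langle x_t|x_s\rangle$ for $t>s$. Matrix norms are spectral norms, so $1\le\|X\|^2\le N$.

**Definition 1.** A unitary $W$ is a *block-encoding* of $X$ with normalization $\gamma$ and error $\delta$ if
$$\|X-\gamma E_{\rm out}^\dagger WE_{\rm in}\|\le\delta.$$
Here $E_{\rm in},E_{\rm out}$ are fixed isometries from $\mathbb C^d,\mathbb C^N$ into the workspace. We call $E_{\rm out}^\dagger WE_{\rm in}$ the block of $W$.

**Definition 2.** A *one-pass circuit* with $Q$ calls is a product $W=V_QO_Q\cdots V_1O_1V_0$. The unitaries $V_j$ do not depend on the row circuits, $O_j$ is a controlled $U_{t_j}$ or $U_{t_j}^\dagger$, and $t_1\le\dots\le t_Q$. The inverse of such a circuit is a *backward pass*.

**Remark 1.** The construction of [1] uses the rows only through $\sum_t|t\rangle\langle t|\otimes U_t$. The standard hybrid argument [20] shows that this forces the loss. Take orthonormal rows orthogonal to $|0\rangle$, and let $U_t$ be the reflection exchanging $|0\rangle$ and $|x_t\rangle$. Replace $X$ by $(I-2vv^\dagger)X$, where $v$ is the uniform unit vector. Then $X$ changes by 2, while every $U_t$ changes by $O(N^{-1/2})$. Hence $k$ calls of the multiplexed unitary give error at most $1/2$ only if $k\gamma=\Omega(\sqrt N)$.

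Our circuit has three registers: the system $\mathbb C^d$, a counter with values $0,\dots,K-1$, and a label with values $0,\dots,N$. On input $\xi$ it prepares $\xi\otimes f\otimes|0\rangle$, where $f=\sum_kf_k|k\rangle$ is a fixed unit vector. For $t=1,\dots,N$ it then performs the following steps.

1. If the label is 0, apply $U_t^\dagger$ to the system.
2. Apply the cyclic permutation
$$|0,K-1,0\rangle\to\cdots\to|0,1,0\rangle\to|0,0,0\rangle\to|0,0,t\rangle\to|0,K-1,0\rangle,$$
which fixes all other basis states.
3. If the label is 0, apply $U_t$ to the system.

Thus the counter decreases whenever the system is found in the state $x_t$. When the counter is exhausted, the current index is written into the label. The output is read from the amplitudes of $|0,0,t\rangle$, $1\le t\le N$.

**Lemma 1.** *Let $Z=T(I+T)^{-1}=I-(I+T)^{-1}$. Then $\|Z\|\le1$, and the block of the above circuit is*
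$$\sum_{k=0}^{K-1}f_kZ^k(I-Z)X. \tag{2}$$

**Proof.** For every vector $w$,
$$\|(I+T)w\|^2-\|Tw\|^2=w^\dagger Gw\ge0.$$
Since $Z(I+T)w=Tw$ and $I+T$ is invertible, $Z$ is a contraction.

Define $\Gamma|k\rangle=|k-1\rangle$ for $k\ge1$ and $\Gamma|0\rangle=0$. By induction, the state after row $t$ has the form
$$\Psi_t\otimes|0\rangle+\sum_{s\le t}y_s|0,0,s\rangle,\qquad\Psi_0=\xi\otimes f.$$
Let $a_t=(\langle x_t|\otimes I)\Psi_{t-1}\in\mathbb C^K$. The three steps give
$$\Psi_t=\Psi_{t-1}-x_t\otimes(I-\Gamma)a_t,\qquad y_t=\langle0|a_t\rangle.$$
Consequently,
$$a_t=\langle x_t|\xi\rangle f-\sum_{s<t}T_{ts}(I-\Gamma)a_s.$$
For $a=\sum_t|t\rangle\otimes a_t$, this says $(I+T\otimes(I-\Gamma))a=X\xi\otimes f$. The operator on the left equals $((I+T)\otimes I)(I-Z\otimes\Gamma)$, and $\Gamma$ is nilpotent. Therefore
$$a=\sum_kZ^k(I-Z)X\xi\otimes\Gamma^kf.$$
Since $\langle0|\Gamma^kf\rangle=f_k$, we obtain (2). □

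With $K=N$ and $f$ uniform, the block is exactly $X/\sqrt N$, because $Z^N=0$. The next theorem makes a better choice.

**Theorem 1.** *Let $\theta\ge1$ and $0<\epsilon\le1/2$. There is a one-pass circuit, calling each $U_t$ and each $U_t^\dagger$ once, with the following property. Whenever $\|I+T\|\le\theta$, its block is $(I-E)X/\gamma$, where*
$$\|E\|\le\epsilon,\qquad\gamma^2\le2\theta\lceil\log_2(1/\epsilon)\rceil.$$
*The number $\gamma$ and the size $K\le4\theta\lceil\log_2(1/\epsilon)\rceil$ of the counter depend only on $\theta$ and $\epsilon$.*

**Proof.** Set $\ell=\lceil4\theta\rceil$, $r=\lceil\log_2(1/\epsilon)\rceil$ and $K=r(\ell-1)$. Define
$$u(z)=\frac{1+z+\dots+z^{\ell-1}}\ell,\qquad\frac{1-u(z)^r}{1-z}=\sum_{k=0}^{K-1}p_kz^k.$$
The coefficient $p_k$ is the probability that a sum of $r$ independent uniform elements of $\{0,\dots,\ell-1\}$ exceeds $k$. Hence
$$\gamma^2:=\sum_kp_k^2\le\sum_kp_k=\frac{r(\ell-1)}2\le2\theta r.$$
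Choose $f_k=p_k/\gamma$. By lemma 1, the block is $(I-u(Z)^r)X/\gamma$. Since $(I-Z)^{-1}=I+T$ and $\|Z\|\le1$,
$$\|u(Z)\|=\frac1\ell\big\|(I+T)(I-Z^\ell)\big\|\le\frac{2\theta}\ell\le\frac12.$$
So $E=u(Z)^r$ has norm at most $\epsilon$. □

Apart from the calls, the circuit needs $O(K)$ gates to prepare $f$ and $\operatorname{polylog}(dNK)$ gates per row. It acts on $O(\log(dNK))$ qubits. It remains to bound $\theta$, which we do by the usual dyadic decomposition [13–15].

**Lemma 2.** *Suppose that $\|X\|^2\le\lambda\le N$.*

*(i) For every order of the rows, $\|I+T\|\le\frac\lambda2\log_2(16N/\lambda)$.*

*(ii) For a uniformly random order, $\|I+T\|\le1+12\lambda+2\lceil\log_2N\rceil^2$ with probability at least $1-1/N$.*

**Proof.** If $0\preceq P\preceq\mu I$, then every off-diagonal block of $P$ has norm at most $\mu/2$, because it is also a block of $P-\mu I/2$.

(i) Divide the indices into consecutive groups of size $\lfloor\lambda\rfloor$, the last possibly smaller. The corresponding diagonal blocks of $I+T$ have norm at most $\lambda$, since all entries have modulus at most 1. Bisect the list of groups recursively. This takes at most $2+\log_2(N/\lambda)$ levels. The entries of $T$ separated at one level form off-diagonal blocks of $G$ with disjoint rows and disjoint columns. So each level contributes at most $\lambda/2$, and the sum is the stated bound.

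(ii) Bisect down to single indices. There are $N-1$ intervals to split, and those at depth $j$ have length at most $2N/2^j$. We use the matrix Chernoff bound for sampling without replacement [21, theorem 2.2], in the span of the rows. It implies that the Gram matrix of $m$ randomly selected rows has norm above $\tau$ with probability at most $N2^{-\tau}$, whenever $\tau\ge6m\lambda/N$. Take $\tau=12\lambda2^{-j}+3\log_2N$ at depth $j$ and apply a union bound. Adding $\tau/2$ over the depths, and 1 for the diagonal, proves the claim. □

**Corollary 1.** *Let $1\le\lambda\le N$ and $0<\epsilon\le1/2$. One pass block-encodes every $X$ with $\|X\|^2\le\lambda$, with error $\epsilon\|X\|$ and*
$$\gamma^2\le\lambda\log_2(16N/\lambda)\lceil\log_2(1/\epsilon)\rceil. \tag{3}$$

If the rows are shuffled once at random and $\lambda\ge\log^2N$, part (ii) removes the first logarithm with high probability.

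**Remark 2.** The rows may be replaced by arbitrary contractions $L_t:\mathbb C^d\to\mathcal K$. Suppose that $U_t$ maps $|0\rangle|w\rangle$, for $w\in\mathcal K$, to $|0\rangle L_t^\dagger w+|1\rangle g_t(w)$. When the flag is 1, write $t$ into an additional register. This produces isometries $J_t$ with $J_t^\dagger J_s=L_tL_s^\dagger$ for $t\ne s$. Their block Gram matrix therefore has norm at most $1+\|L\|^2$, where $L=\sum_t|t\rangle\otimes L_t$.

Run the circuit with $J_t$ in place of $x_t$, so that step 2 tests only the ancillas of $U_t$ and the additional register. The proofs of lemma 1, theorem 1 and lemma 2(i) hold unchanged for block matrices. Restricting to inputs with flag 0, we block-encode $L$ in one pass with error $\epsilon\|L\|$ and
$$\gamma^2=O\big((1+\|L\|^2)\log(2N)\log(1/\epsilon)\big).$$
For Kraus operators $\|L\|=1$, so the Stinespring isometry is obtained with normalization $O(\sqrt{\log(2N)\log(1/\epsilon)})$ in place of $\sqrt N$. For a real $M\times M$ matrix $A$ given as in [1, equation (2)], we have $L=\alpha A$. The normalization $\sqrt M/\alpha$ of [1] then becomes
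$$O\Big(\sqrt{(\alpha^{-2}+\|A\|^2)\log(2M)\log(1/\epsilon)}\Big).$$

## 3. Optimality of the normalization

In this section we show that (3) cannot be improved. We first prove that a one-pass circuit is essentially holomorphic in $T$. We then construct a holomorphic family of Gram matrices on which to test it.

### 3.1. One-pass circuits are holomorphic

For a vector $k$ orthogonal to $|0\rangle$, define
$$U(k)=I-|0\rangle\langle0|+k\langle0|+|0\rangle k^\dagger-kk^\dagger. \tag{4}$$
If $k$ is a unit vector, this is the reflection exchanging $|0\rangle$ and $k$.

Fix a one-pass circuit $W$ for $n$ rows with at most $Q$ calls, where $Q\ge1$. Fix also $E_{\rm in}$ and a unit vector $|{\rm out}\rangle$ of the workspace. Let $D<d$, and let $R$ be a linear map from $\mathbb C^n$ to ${\rm span}\{|1\rangle,\dots,|D\rangle\}$. Given unit vectors $b_1,\dots,b_n\in\mathbb C^n$ and a vector $\eta$ with $\|\eta\|\le1$, put
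$$M(R)=\langle{\rm out}|\,WE_{\rm in}R\eta\rangle,\qquad\text{with }U_t=U_t^\dagger=U(Rb_t).$$
Write $T_{ts}=\langle b_t|b_s\rangle$ for $t>s$, and $y_t=\langle b_t|\eta\rangle$.

**Lemma 3.** *There is an absolute constant $C$ with the following property. If $0<\delta\le1$ and $D\ge CQ^2(Q+n)/\delta^2$, then there are a random isometry $R$ and a polynomial $\Phi(T,y)$ such that*
$$|\mathbb E\,M(R)-\Phi(T,y)|\le\delta$$
*for all $b_1,\dots,b_n,\eta$. The polynomial is linear in $y$ and contains no complex conjugates of the entries of $T$ or $y$.*

**Proof.** By linearity we may assume $\|\eta\|=1$.

We begin with a stability estimate. Formula (4) also makes sense for an operator $k:\mathcal F\to|0\rangle^\perp\otimes\mathcal F$, where $\mathcal F$ is an auxiliary Hilbert space. If $k$ is a partial isometry, then $U(k)^2$ is a projector, so the Hermitian operator $U(k)$ has norm at most 1. Changing such a $k$ by at most $\Delta$ changes $U(k)$ by at most $4\Delta+\Delta^2\le(1+\Delta)^4-1$. Suppose that the input and all the rows are partial isometries and that each is changed by at most $\Delta$. By telescoping, the amplitude changes by at most
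$$(1+\Delta)^{4Q+1}-1. \tag{5}$$

Let $\widetilde R$ be a $D\times n$ matrix of independent complex Gaussians of variance $1/D$, and let $R$ be the isometry in its polar decomposition. The standard bound on the singular values of a Gaussian matrix [22] states that $\|\widetilde R-R\|\le C'(\sqrt n+\tau)/\sqrt D$ except with probability $2e^{-\tau^2}$. Integrating (5) against this tail gives
$$|\mathbb E\,M(R)-\mathbb E\,M(\widetilde R)|=O\big(Q\sqrt{n/D}\big). \tag{6}$$

Next we write the Gaussian expectation as a vacuum expectation. Take bosonic modes $a_{jl},c_{jl}$ for $j\le D$, $l\le n$, and replace $\widetilde R_{jl}$ by $(a_{jl}^\dagger+c_{jl})/\sqrt D$. These operators and their adjoints all commute, and their joint distribution in the vacuum is that of $\widetilde R$. The vector $\widetilde Rb$ becomes $k(b)=k_+(b)+k_-(b)$, where
$$k_+(b)=\frac1{\sqrt D}\sum_{j,l}b_l\,|j\rangle\otimes a_{jl}^\dagger,\qquad k_-(b)=\frac1{\sqrt D}\sum_{j,l}b_l\,|j\rangle\otimes c_{jl}.$$
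For a unit vector $b$, the commutation relations give
$$k_+^\dagger k_+=1+\mathcal N_b/D,\qquad k_-^\dagger k_-=\mathcal N_b'/D.$$
Here $\mathcal N_b,\mathcal N'_b$ count particles in certain modes and are bounded by the total particle number.

Every monomial of the amplitude contains at most $m=2Q+1$ mode operators. We may therefore compress all operators to the space $\mathcal F$ of at most $m$ particles. The operator $\hat k=k_+(1+\mathcal N_b/D)^{-1/2}$ is an isometry that adds exactly one particle, so its compression is a partial isometry. The compressions of $k$ and of $k_+$ are both within $2\sqrt{m/D}$ of it. Let $M_+$ be the vacuum amplitude with $k_+$ in place of $k$ everywhere. Two applications of (5) give
$$|\mathbb E\,M(\widetilde R)-M_+|=O\big(Q\sqrt{Q/D}\big). \tag{7}$$

Finally, evaluate $M_+$ by the commutation relations. Each annihilation operator comes from a factor $k_+(b_t)^\dagger$ and must be paired with a creation operator that acted *earlier*. That operator comes either from the input or from a call to some row $s$, and $s\le t$ because the circuit makes one pass. The pair contributes $y_t$ in the first case, $T_{ts}$ if $s<t$, and 1 if $s=t$. All remaining factors depend only on the circuit, and the input is paired exactly once. So $M_+=\Phi(T,y)$ has the required form. For large $C$, the errors (6) and (7) add up to at most $\delta$. □

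### 3.2. A holomorphic family of Gram matrices

Let $v=n^{-1/2}(1,\dots,1)^{\mathsf T}$ and $\nu=\frac16\ln n$.

**Lemma 4.** *Suppose that $\nu\ge4$. There are strictly lower triangular $n\times n$ matrices $T(\zeta)$, holomorphic in a neighbourhood of $\operatorname{Re}\zeta\ge0$, such that $G(\zeta)=I+T(\zeta)+T(\zeta)^\dagger$ satisfies the following for $\operatorname{Re}\zeta\ge0$.*

*(i) $G(\zeta)\succeq I/2$.*

*(ii) $G(\zeta)\preceq2I$ if $\operatorname{Re}\zeta=0$ and $|\zeta|\le\nu/2\pi$.*

*(iii) $G(\zeta)\succeq\frac13(\operatorname{Re}\zeta)\,vv^\dagger$ if $|\zeta|\le n^{1/3}$.*

**Proof.** For $|z|\le1$, put $w=1+1/n-z$, so that $\operatorname{Re}w>0$. Define
$$H(\zeta,z)=\frac1\nu\int_0^\nu\frac{\zeta\,d\tau}{1+e^\tau\zeta w}=\sum_{j\ge0}H_j(\zeta)z^j. \tag{8}$$
The number $\zeta w$ is never a negative real, so $H$ is holomorphic near $\{\operatorname{Re}\zeta\ge0\}\times\{|z|\le1\}$. For $\zeta\neq0$ the integrand is $(1/\zeta+e^\tau w)^{-1}$. This shows that $\operatorname{Re}H\ge0$ and that $|H_0|\le\nu^{-1}\int_0^\nu e^{-\tau}d\tau\le1/4$.

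Set $T(\zeta)_{ts}=H_{t-s}(\zeta)$ for $t>s$. Then $G(\zeta)$ is a Toeplitz matrix. With $\hat\xi(\omega)=\sum_s\xi_se^{is\omega}$,
$$\xi^\dagger G\xi=\int_{-\pi}^\pi g(\omega)|\hat\xi(\omega)|^2\frac{d\omega}{2\pi},\qquad g(\omega)=1+2\operatorname{Re}\big(H(\zeta,e^{i\omega})-H_0(\zeta)\big).$$
Since $0\le\operatorname{Re}H_0\le1/4$, we have
$$\tfrac12+2\operatorname{Re}H\le g\le1+2\operatorname{Re}H,$$
which proves (i).

Integrating (8) gives
$$H=\frac\zeta\nu\Big(\nu-\operatorname{Log}(1+e^\nu\zeta w)+\operatorname{Log}(1+\zeta w)\Big).$$
The two arguments of the logarithms lie on one ray starting at 1, so their angles differ by at most $\pi$. For imaginary $\zeta$ it follows that $\operatorname{Re}H\le\pi|\zeta|/\nu$. This proves (ii).

For (iii), assume $\operatorname{Re}\zeta>0$ and let $\omega_0=\frac12n^{-1/2}$. If $|\omega|\le\omega_0$, then $|w|\le n^{-1/2}$, so $e^\tau|w|\le n^{-1/3}\le1/|\zeta|$. Therefore
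$$\operatorname{Re}\frac1{1/\zeta+e^\tau w}\ge\frac{\operatorname{Re}(1/\zeta)}{4/|\zeta|^2}=\frac{\operatorname{Re}\zeta}4,$$
and $g(\omega)\ge\frac12\operatorname{Re}\zeta$. For $|\omega|>\omega_0$ we use $g\ge1/2$ and $|\hat v(\omega)|^2\le\pi^2/(n\omega^2)$. Together these give
$$\int_{-\pi}^\pi\frac{|\hat v|^2}g\,\frac{d\omega}{2\pi}\le\frac2{\operatorname{Re}\zeta}+\frac{4\pi}{\sqrt n}\le\frac3{\operatorname{Re}\zeta},$$
where the last step uses $n^{1/6}\ge e^4>4\pi$. By Parseval's identity and the Cauchy–Schwarz inequality, $|v^\dagger\xi|^2\le(3/\operatorname{Re}\zeta)\,\xi^\dagger G\xi$ for all $\xi$. □

### 3.3. The lower bound

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds. Let*
$$2\le\lambda\le N,\qquad\exp\big(-(N/\lambda)^{1/4}\big)\le\epsilon\le\tfrac18,\qquad d\ge CNQ^2(N+Q)/\epsilon^2.$$
*Suppose that a one-pass circuit with $Q\ge1$ calls block-encodes $X$ with normalization $\gamma$ and error $\epsilon\sqrt\lambda$, for all row circuits on $\mathbb C^d$ with $\|X\|^2\le\lambda$. Then*
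$$\gamma^2\ge c\,\lambda\log(2N/\lambda)\log(1/\epsilon).$$

**Proof.** Let $h=\lfloor\lambda/2\rfloor\ge\lambda/4$, $n=\lfloor N/h\rfloor\ge N/\lambda$ and $\nu=\frac16\ln n$.

If $\nu<4$, both logarithms in the claim are bounded by constants. Taking $\lfloor\lambda\rfloor$ equal rows, with the others orthonormal and orthogonal to them, gives $\gamma\ge\sqrt{\lfloor\lambda\rfloor}-\epsilon\sqrt\lambda\ge\sqrt\lambda/2$. This suffices.

Now assume $\nu\ge4$ and put $\gamma_0=\gamma/\sqrt h$. It is enough to prove
$$\gamma_0^2=\Omega\big(\nu\ln(1/\epsilon)\big). \tag{9}$$
Let $\zeta_0=C_1\gamma_0^2$, where $C_1\ge100$ is an absolute constant chosen below. If $\zeta_0\ge n^{1/3}/3$, then (9) follows from $\ln(1/\epsilon)\le n^{1/4}$. So we assume $\zeta_0<n^{1/3}/3$.

*The instances.* Take the rows $Rb_1,\dots,Rb_n$, each repeated $h$ times consecutively, with the circuits (4). Fill the remaining fewer than $h$ positions with fixed orthonormal vectors, orthogonal to $|0\rangle,\dots,|D\rangle$. The given circuit becomes a one-pass circuit for $n$ rows. Let $|{\rm out}\rangle$ be the image under $E_{\rm out}$ of the uniform unit vector on the first $nh$ indices. Apply lemma 3 with $\delta=\epsilon/(10\sqrt n)$, which the assumption on $d$ allows. Note that $\gamma_0\delta\le\epsilon/10$.

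Suppose that $G=I+T+T^\dagger$ is positive definite and $yy^\dagger\preceq G$. The pair $(T,y)$ is realized by taking $\langle b_t|$ to be the rows of $G^{1/2}$ and $\eta=G^{-1/2}y$, which has norm at most 1. The circuit is unitary whether or not $\|X\|^2\le\lambda$, so
$$|\Phi(T,y)|\le1+\delta\le2. \tag{10}$$
If also $G\preceq2I$, then $\|X\|^2\le2h\le\lambda$. In this case $|\gamma M(R)-\sqrt h\,v^\dagger y|\le\epsilon\sqrt\lambda$ for every isometry $R$. Hence
$$|\gamma_0\Phi(T,y)-v^\dagger y|\le2.1\,\epsilon. \tag{11}$$

Define the holomorphic function $\psi(\zeta)=\gamma_0\Phi(T(\zeta),v)$, and put $\vartheta=\nu/2\pi$. By lemma 4, we may use (10) with $y=\sqrt{\operatorname{Re}\zeta/3}\;v$ and (11) with $y=v/\sqrt2$. Linearity in $y$ gives
$$|\psi(\zeta)|\le\frac{4\gamma_0}{\sqrt{\operatorname{Re}\zeta}}\qquad(\operatorname{Re}\zeta>0,\ |\zeta|\le n^{1/3}), \tag{12}$$
$$|1-\psi(\zeta)|\le3\epsilon\qquad(\operatorname{Re}\zeta=0,\ |\zeta|\le\vartheta). \tag{13}$$

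*The mean value inequality.* Consider the closed disc with centre $\zeta_0$ and radius $\rho=\sqrt{\zeta_0^2+\vartheta^2}$. It lies in $|\zeta|\le n^{1/3}$, and it meets the imaginary axis exactly in the segment of (13). On this disc define
$$\chi(\zeta)=\begin{cases}\ln\max\{|1-\psi(\zeta)|,\,3\epsilon\},&\operatorname{Re}\zeta\ge0,\\ \ln(3\epsilon),&\operatorname{Re}\zeta<0.\end{cases}$$
By (13), $\chi$ is continuous. It is subharmonic on each side of the segment and attains its minimum at every point of the segment. It is therefore subharmonic on the whole disc.

Write the boundary as $\zeta=\zeta_0-\rho e^{i\varphi}$ with $|\varphi|\le\pi$, and let $\varphi_0=\arctan(\vartheta/\zeta_0)$. For $|\varphi|\le\varphi_0$ we have $\chi=\ln(3\epsilon)$. For $|\varphi|>\varphi_0$,
$$\operatorname{Re}\zeta=\rho(\cos\varphi_0-\cos\varphi)\ge2\zeta_0\sin^2\frac{|\varphi|-\varphi_0}2\ge\frac{2\zeta_0}{\pi^2}(|\varphi|-\varphi_0)^2.$$
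So (12) gives
$$\chi\le\ln\Big(1+\frac9{\sqrt{C_1}\,(|\varphi|-\varphi_0)}\Big)$$
on this part of the circle. At the centre, (12) gives $\chi(\zeta_0)\ge\ln(1-4/\sqrt{C_1})$. Since $\chi(\zeta_0)$ is at most the mean of $\chi$ over the circle,
$$\frac{\varphi_0}\pi\ln\frac1{3\epsilon}\le-\ln\Big(1-\frac4{\sqrt{C_1}}\Big)+\frac1\pi\int_0^\pi\ln\Big(1+\frac9{\sqrt{C_1}\,\tau}\Big)d\tau.$$
The right side tends to zero as $C_1\to\infty$. Fix $C_1$ so that it is at most $1/5$. Since $\ln(1/3\epsilon)\ge\ln(8/3)$, we get $\varphi_0<\pi/4$, and therefore
$$\frac\vartheta{\zeta_0}=\tan\varphi_0\le\frac{4\varphi_0}\pi\le\frac1{\ln(1/3\epsilon)}.$$
Thus $C_1\gamma_0^2\ge\vartheta\ln(1/3\epsilon)$, which proves (9). □

For the circuit of section 2 we have $Q=2N$. At constant error, the lower bound then applies in dimension $d=O(N^4)$.

**Remark 3.** Theorem 2 concerns black-box circuits, a fixed order and a unitary block-encoding. It says nothing about a compiler that first reads and factorizes the whole matrix. The hard rows are complex, and we have not proved the same bound for real rows.

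## 4. Bayes' classifiers

We recall the discriminant functions, following [1]. The training samples $x_1,\dots,x_N$ are real unit vectors, divided into known classes $F_1,\dots,F_q$ of sizes $N_1,\dots,N_q$. Put $P_i=N_i/N$ and
$$m_i=\frac1{N_i}\sum_{t\in F_i}x_t,\qquad S_i=\frac1{N_i}\sum_{t\in F_i}(x_t-m_i)(x_t-m_i)^{\mathsf T},\qquad S=\sum_iP_iS_i.$$
A new unit vector $x$ is assigned to the class with the largest discriminant. The quadratic and linear classifiers use
$$g_i^{\rm quad}(x)=-\tfrac12\ln\det S_i-\tfrac12(x-m_i)^{\mathsf T}S_i^{-1}(x-m_i)+\ln P_i,$$
$$g_i^{\rm linear}(x)=x^{\mathsf T}S^{-1}m_i-\tfrac12m_i^{\mathsf T}S^{-1}m_i+\ln P_i.$$
The naïve Bayes' classifier inverts only a diagonal matrix, and we do not consider it here.

Assume that numbers $0<\sigma\le\Lambda\le1$ are known such that, for every $i$,
$$\sigma I\preceq S_i,\qquad\frac1{N_i}\sum_{t\in F_i}x_tx_t^{\mathsf T}\preceq\Lambda I. \tag{14}$$
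Put $\kappa=\Lambda/\sigma$. Since $\Lambda$ bounds the uncentred second moments, $\kappa$ also accounts for the size of the means. Averaging shows that (14) holds for the pooled data as well. Taking traces gives $\sigma\le1/d\le\Lambda$. The quadratic forms above can be as large as $1/\sigma$, so we measure the error on this scale.

## 5. Quantum Bayes' classifiers without qRAM

Assume that each sample, and the new point $x$, is given by its own circuit. The notation $\widetilde O$ hides factors polylogarithmic in $d$, $\kappa$ and $1/\epsilon$.

**Theorem 3.** *Assume (14) and let $0<\epsilon\le1/2$. Each of $g_i^{\rm quad}(x)$ and $g_i^{\rm linear}(x)$ can be estimated to additive error $\epsilon/\sigma$, with probability at least $2/3$, using $\widetilde O(\sqrt\kappa/\epsilon)$ forward and backward passes. Each pass calls each sample circuit $O(1)$ times. The algorithm uses $O(\log(Nd\kappa/\epsilon))$ qubits.*

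**Proof.** We treat $S$. For $S_i$, use only the samples of class $i$.

Let $\Pi$ project $\mathbb C^N$ onto the span of the indicator vectors of the classes. Then $Y=(I-\Pi)X/\sqrt N$ satisfies $Y^\dagger Y=S$, and $I-\Pi$ can be block-encoded without any call. Apply corollary 1 with $\lambda=N\Lambda$ and relative error $\delta=c_1\epsilon/\kappa$, where $c_1$ is a small constant. One pass gives a block $B$ with
$$\|\alpha B-Y\|\le\delta\sqrt\Lambda,\qquad\alpha^2\le\Lambda\log_2(16d)\lceil\log_2(1/\delta)\rceil.$$
The matrix $\widetilde S=\alpha^2B^\dagger B$ is within $3\delta\Lambda=3c_1\epsilon\sigma$ of $S$. Hence $\widetilde S\succeq\sigma I/2$, and
$$\|\widetilde S^{-1}-S^{-1}\|\le6c_1\epsilon/\sigma,\qquad|\ln\det\widetilde S-\ln\det S|\le6c_1\epsilon d\le6c_1\epsilon/\sigma.$$
The singular values of $B$ lie in $[\beta,1]$, where $\beta=\sqrt\sigma/(4\alpha)\le1/2$ and $1/\beta=\widetilde O(\sqrt\kappa)$.

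On $[\beta,1]$, consider the functions $\beta^2/(2z^2)$ and $\ln(1/z)/(2\ln(2/\beta))$. Each is approximated to error $\delta'$ by an even polynomial of degree $O(\beta^{-1}\log(1/\delta'))$ that is bounded by 1 on $[-1,1]$; see [4, corollary 67] and [23, lemma 11]. Take $\delta'=c_1\epsilon/\ln(2/\beta)$. Singular value transformation [4] then block-encodes
$$\frac\sigma{32}\widetilde S^{-1}\qquad\text{and}\qquad-\frac{\ln(\widetilde S/\alpha^2)}{4\ln(2/\beta)}$$
to error $\delta'$, using $\widetilde O(\sqrt\kappa)$ passes.

The vector $m_i$ is prepared as a block with normalization 1 in one pass, by averaging the sample circuits as in [1, lemma 3]. So each number $\sigma w^{\mathsf T}\widetilde S^{-1}w'/32$ with $w,w'\in\{x,m_i\}$ is approximated by an amplitude. The normalized trace of the second block is also an amplitude, obtained by acting on half of a maximally entangled state. The Hadamard test and amplitude estimation [24] find these amplitudes to error $\delta'$ with $\widetilde O(1/\epsilon)$ repetitions. The total error in either discriminant is $O(c_1\epsilon/\sigma)$, and the number of qubits follows from theorem 1. □

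With normalization $\sqrt N$, the same proof needs $\widetilde O(1/(\sqrt\sigma\,\epsilon))$ passes, and $1/\sqrt\sigma\ge\sqrt d$. Theorem 3 saves a factor $\Lambda^{-1/2}$ up to logarithms, which is $\sqrt d$ for well-spread data. The total cost remains linear in $N$. If a qRAM makes a multiplexed call as cheap as a single row, the multiplexed construction is preferable. Table 1 collects the results.

**Table 1.** Comparison for $N$ unit rows with $\|X\|^2\le\lambda$. The lower bound is under the assumptions of theorem 2. The last column refers to error $\epsilon/\sigma$ under (14).

| | $\gamma^2$ in one pass | Passes for a discriminant |
|---|---|---|
| Multiplexed rows [1, 3], with [4] | $N$ | $\widetilde O(\sqrt{1/\sigma}/\epsilon)$ |
| Corollary 1 and theorem 3 | $O(\lambda\log(2N/\lambda)\log(1/\epsilon))$ | $\widetilde O(\sqrt{\Lambda/\sigma}/\epsilon)$ |
| Lower bound, theorem 2 | $\Omega(\lambda\log(2N/\lambda)\log(1/\epsilon))$ | not studied |

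## 6. Conclusions

The factor $\sqrt N$ in block-encoding a matrix from its rows comes from using the row circuits in multiplexed form. Using them one after another, with a counter in superposition, comes within logarithmic factors of the spectral norm in a single pass. For complex rows in large dimension, and in the stated range of parameters, these factors are necessary. One arises from the triangular truncation of the Gram matrix, and the other from the holomorphic dependence of a one-pass circuit on that truncation.

Three questions remain open. The first is whether theorem 2 holds for real rows or in dimension comparable to $N$. The second is whether a constant number of passes in a fixed order, each with $O(1)$ calls per row, can reach normalization $O(\|X\|)$ at constant error. Our proof does not cover this, because a second pass also sees $T^\dagger$. The third is whether the bound of theorem 3 can be attained with forward passes only.
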